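# Resolution-independent convergence of inertial iteratively reweighted ℓ₁ algorithms: exact pixelwise rates and an optimal method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when a first-order method for nonconvex imaging can approach stationarity at every pixel in a number of iterations independent of the image size. For the inertial generalized iteratively reweighted ℓ₁ algorithm (GIRL1E), the worst-case squared residual at a pixel after $T$ iterations is, up to constants, the reciprocal of the time that a random walk of duration $T$ spends at that pixel. Pixelwise accuracy $\varepsilon$ therefore costs $\Theta(\varepsilon^{-4})$ iterations for signals and $\exp\Theta(\varepsilon^{-2})$ for images. For volumes the cost is proportional to the number of voxels. No extrapolation rule improves these bounds. Adding a dry friction term to the subproblem reduces the cost to $O(\varepsilon^{-d-2})$ on $d$-dimensional grids of any size, and we prove that this is optimal among all randomized first-order methods. The modified iterates converge, with a size-independent bound on the path length of each pixel, without the Kurdyka–Łojasiewicz property.

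**Keywords:** iteratively reweighted ℓ₁ algorithm; inertial extrapolation; nonconvex optimization; oracle complexity; capacity; dry friction

**Mathematics Subject Classification:** 90C26, 90C60, 65K10, 94A08

## 1. Introduction

Variational models for image restoration are usually sums of many small terms, each involving a pixel and its neighbors. When the regularizer is a concave sparsity penalty, they take the form

$$\min_x\ F(x):=p(x)+q(x)+h(g(x)),\tag{1.1}$$

where $p$, $q$ and the components of $g$ are convex, $q$ is smooth, and $h$ is smooth, concave and nondecreasing. The same model is applied to small photographs and to very large volumes, so one wants guarantees that do not deteriorate with the number $N$ of pixels.

Iteratively reweighted ℓ₁ methods [1, 2] solve (1.1) by linearizing $h$. Yu and Pong [3] added extrapolation. Kang [4] combined extrapolation with a matrix metric in the algorithm GIRL1E and proved convergence of the whole sequence by the Kurdyka–Łojasiewicz (KL) method [5]. In the deblurring experiments of [4], the iteration count barely changes with the resolution. The KL argument cannot account for this, since its constants depend on the entire objective.

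An averaged explanation is easy: the mean of the squared residual over all pixels decays at a size-independent rate (Corollary 3.1). However, this says nothing about any particular part of a large image. Let $r_i(x)$ be the stationarity residual at pixel $i$. We call a possibly random point $\hat x$ *pixelwise $\varepsilon$-critical* if

$$\max_i\ \mathbb E\,r_i(\hat x)^2\le\varepsilon^2.\tag{1.2}$$

For an iterative method, $\hat x$ is a uniformly chosen iterate. Standard descent arguments give (1.2) after $O(N\varepsilon^{-2})$ iterations. We ask whether $N$ can be removed, and at what price.

Rates independent of the grid size are known for certain convex problems [6], and pixelwise statistical errors have been studied for convex total variation denoising [7]. Nonconvex oracle bounds such as [8] concern the norm of the full gradient and scale with the total initial gap, which here is of order $N$.

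The closest earlier work is that of Gallay and Slijepčević [9, 10] on continuous-time gradient systems in unbounded domains. Using local energy balances, they obtained time-averaged convergence estimates in dimensions one and two, and counterexamples in higher dimensions. Our Theorem 3.1 carries their idea over to nonsmooth inertial iterations on graphs. Dry friction in inertial algorithms was developed by Adly and Attouch [11], who obtained finite length from the total energy; see also [12]. Exponentially weighted energies have been used to count the opinion changes of a vertex in majority dynamics [13, 14], and we borrow that device in Theorem 3.2.

Our contributions are the following.

- We find the exact worst-case pixelwise rate of GIRL1E on every graph of bounded degree (Theorems 3.1 and 4.1). The hard instances satisfy all hypotheses of [4], have bounded intensities, and work for every extrapolation sequence in $[0,1]$.
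- We determine the optimal first-order complexity of (1.2) on $d$-dimensional grids. It is $\Theta(\varepsilon^{-2}\min\{N,\varepsilon^{-d}\})$, and GIRL1E with dry friction attains it (Theorems 3.2 and 4.2).
- We show that a pixel can travel a distance of order $2^N$ under GIRL1E (Corollary 4.1). With friction, this distance is bounded independently of $N$ on grids.

**Table 1.** Worst-case number of iterations needed for (1.2), for small $\varepsilon$ and large $N$.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| GIRL1E (bounded intensities) | $\Theta(\varepsilon^{-4})$ | $\exp\Theta(\varepsilon^{-2})$ | $\Theta(N\varepsilon^{-2})$ |
| GIRL1E with friction | $O(\varepsilon^{-3})$ | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-d-2})$ |
| Any first-order method | $\Omega(\varepsilon^{-3})$ | $\Omega(\varepsilon^{-4})$ | $\Omega(\varepsilon^{-d-2})$ |

Section 2 defines the problem class and collects the tools. Section 3 presents the algorithm and the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes. A KL argument is given in the Appendix.

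## 2. Mathematical preliminaries

Let $(\Omega,E)$ be a finite connected graph with $N\ge2$ vertices, called pixels, and degrees at most $\Delta$. We write $i\sim j$ for adjacency and $B(i,R)$ for closed balls. A *$d$-dimensional grid* is a product of $d$ paths, or of $d$ cycles, of equal length. The variable is $x=(x_i)_{i\in\Omega}$ with $x_i\in\mathbb R^{m_i}$. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_L^2=\langle Lu,u\rangle$. A function is *$i$-local* if it depends only on the $x_j$ with $j\in B(i,1)$.

A *local problem with constant $M\ge1$* consists of an initial point $x^0$, an objective (1.1) and a matrix $\bar L$, of the form

$$p(x)=\sum_i\big(p_i(x_i)+s_i(x)\big),\quad q=\sum_iq_i,\quad h(g(x))=\sum_ih_i(g_i(x_i)),\quad \bar L=\sum_i\bar L_i,$$

subject to the following assumptions.

- **(A1)** Each $p_i$ is proper, closed and convex. The functions $s_i,q_i$ are convex and $i$-local, with $M$-Lipschitz gradients. The matrix $\bar L_i$ is symmetric, its quadratic form is $i$-local, and
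$$M^{-1}\|u_i\|^2\le\|u\|^2_{\bar L_i}\le M\|u\|^2,\qquad q_i(x+u)\le q_i(x)+\langle\nabla q_i(x),u\rangle+\tfrac12\|u\|^2_{\bar L_i}.$$
- **(A2)** The components of $g_i$ are finite and convex. Every matrix whose rows are subgradients of these components at a common point has operator norm at most $M$. On an open convex set containing the image of $g_i$, the function $h_i$ is concave and coordinatewise nondecreasing, with $M$-Lipschitz gradient.
- **(A3)** The local energies $F_i:=p_i+s_i+q_i+h_i\circ g_i$ satisfy $F_i\ge0$ and $F_i(x^0)\le M$.
- **(A4)** For $j\ne i$, the partial gradients $\nabla_js_i$ and $\nabla_jq_i$ have norm at most $M$ at all points $x+\beta(x-y)$ with $x,y\in\operatorname{dom}p$ and $\beta\in[0,1]$.

The problem has *bounded range* if each $\operatorname{dom}p_i$ has diameter at most $M$. The last inequality in (A1) is the local form of the quadratic bound that [4] obtains from co-coercivity.

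Write $s=\sum_is_i$. The residual at pixel $i$ is

$$r_i(x):=\operatorname{dist}\Big(0,\ \nabla_i(s+q)(x)+\partial p_i(x_i)+\sum_l\nabla_lh_i(g_i(x_i))\,\partial g_{il}(x_i)\Big).$$

By the sum rule [2, Lemma 1], $\operatorname{dist}(0,\partial F(x))^2=\sum_ir_i(x)^2$. Each $r_i$ is lower semicontinuous, because convex subdifferentials have closed graphs and those of the $g_{il}$ are bounded.

For a pixel $o$ and $T\ge1$, define the *capacity*

$$\operatorname{cap}_T(o):=\min\Big\{\sum_{\{i,j\}\in E}(\chi_i-\chi_j)^2+\frac1T\sum_i\chi_i^2\ :\ \chi_o=1\Big\}.\tag{2.1}$$

Truncation shows that the minimizer $\chi$ takes values in $[0,1]$. If $\mathcal L$ is the graph Laplacian, then

$$(\mathcal L+T^{-1})\chi=\operatorname{cap}_T(o)\,\mathbf 1_{\{o\}},\qquad T^{-1}\le\operatorname{cap}_T(o)\le\Delta+1.\tag{2.2}$$

Consequently,

$$\frac1{\operatorname{cap}_T(o)}=\int_0^\infty e^{-t/T}(e^{-t\mathcal L})_{oo}\,dt.$$

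This is the expected time spent at $o$ by a random walk that starts there and has an exponential lifetime of mean $T$. On a path or cycle with $n$ vertices, the standard return estimate is $(e^{-t\mathcal L})_{oo}\asymp(1+t)^{-1/2}+n^{-1}$. Taking products and integrating gives, on a grid,

$$\frac1{\operatorname{cap}_T(o)}\asymp\frac TN+\begin{cases}\sqrt T,&d=1,\\ \log(1+T),&d=2,\\ 1,&d\ge3.\end{cases}\tag{2.3}$$

Wider stencils are handled by joining all pixels within a fixed distance. This changes the capacity by at most a constant factor.

We use two further known results.

**Theorem 2.1** ([8, Theorem 2]). *There is a numerical constant $c_0>0$ with the following property. Let $D,\epsilon>0$ and let $T<c_0D\epsilon^{-2}$ be a positive integer. For every randomized algorithm that queries values and gradients, there is a smooth $f:\mathbb R^m\to\mathbb R$, for some $m$, with $1$-Lipschitz gradient and $f(0)-\inf f\le D$, such that with probability at least $1/2$ the first $T$ query points all satisfy $\|\nabla f\|>\epsilon$.*

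The second is the KL inequality [15]. Let $\Phi$ be proper, lower semicontinuous and definable in an o-minimal structure. For every bounded set $U$ and real $t$, there are $\rho>0$ and a continuous concave $\varphi:[0,\rho)\to\mathbb R_+$, with $\varphi'>0$ on $(0,\rho)$, such that

$$\varphi'(\Phi(x)-t)\operatorname{dist}(0,\partial\Phi(x))\ge1\quad\text{whenever }x\in U,\ t<\Phi(x)<t+\rho.\tag{2.4}$$

## 3. Proposed algorithm

Algorithm 1 charges each pixel for the distance it moves. When $\eta_k\equiv0$, it is exactly GIRL1E.

---

**Algorithm 1** GIRL1E with dry friction

**Require:** $x^{-1}=x^0$, extrapolation parameters $\beta_k$, friction parameters $\eta_k\ge0$.

For $k=0,1,2,\dots$:

1. Set $\omega^k=\nabla h(g(x^k))$ and $\bar x^k=x^k+\beta_k(x^k-x^{k-1})$.
2. Compute
$$x^{k+1}=\arg\min_x\Big\{p(x)+\langle\nabla q(\bar x^k),x\rangle+\langle\omega^k,g(x)\rangle+\tfrac12\|x-\bar x^k\|_{\bar L}^2+\eta_k\sum_i\|x_i-x_i^k\|\Big\}.$$

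---

If $s=0$ and $\bar L$ is block diagonal, the subproblem separates over pixels. With a nondiagonal metric, friction can make it more expensive.

In this section, $0\le\beta_k\le\bar\beta<1$, and $C$ denotes constants depending only on $\Delta$, $M$ and $\bar\beta$. Put

$$v^k=x^k-x^{k-1},\qquad \bar F_i^k=F_i(x^k)+\frac{\bar\beta^2}2\|v^k\|^2_{\bar L_i},\qquad\alpha=\frac{1-\bar\beta^2}{2M}.$$

Then $\bar F_i^k\ge0$ and $\bar F_i^0\le M$. These local Lyapunov functions need not decrease, because energy passes between pixels. The first lemma measures this exchange.

**Lemma 3.1.** *Let $\xi^i=\nabla s_i(x^{k+1})+\nabla q_i(\bar x^k)+\bar L_i(x^{k+1}-\bar x^k)$. For all weights $w_i\ge0$,*

$$\sum_iw_i\Big(\bar F_i^{k+1}-\bar F_i^k+\alpha\|v_i^{k+1}\|^2+\eta_k\|v_i^{k+1}\|\Big)\le\sum_i\sum_{j\sim i}(w_i-w_j)\langle\xi^i_j,v_j^{k+1}\rangle.\tag{3.1}$$

*Moreover, for $j\sim i$,*

$$\|\xi_j^i\|\le2M+M\sum_{l\in B(i,1)}\big(\|v_l^{k+1}\|+\|v_l^k\|\big).\tag{3.2}$$

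*Proof.* Write $v=v^{k+1}$. By optimality, for each $j$ there are $a_j\in\partial(p_j+\langle\omega_j^k,g_j\rangle)(x_j^{k+1})$ and a vector $b_j$ such that

$$a_j+b_j+\sum_{i\in B(j,1)}\xi^i_j=0,\qquad\|b_j\|\le\eta_k,\qquad\langle b_j,v_j\rangle=\eta_k\|v_j\|.\tag{3.3}$$

Concavity of $h_j$ and the subgradient inequality give

$$(p_j+h_j\circ g_j)(x_j^{k+1})-(p_j+h_j\circ g_j)(x_j^k)\le\langle a_j,v_j\rangle=-\eta_k\|v_j\|-\sum_{i\in B(j,1)}\langle\xi_j^i,v_j\rangle.\tag{3.4}$$

Let $u=x^{k+1}-\bar x^k=v-\beta_kv^k$. Apply convexity of $s_i$ at $x^{k+1}$, and both convexity and the quadratic bound for $q_i$ at $\bar x^k$. This yields

$$\begin{aligned}(s_i+q_i)(x^{k+1})-(s_i+q_i)(x^k)&\le\langle\xi^i-\bar L_iu,v\rangle+\tfrac12\|u\|^2_{\bar L_i}\\&=\langle\xi^i,v\rangle-\tfrac12\|v\|^2_{\bar L_i}+\tfrac12\beta_k^2\|v^k\|^2_{\bar L_i}.\end{aligned}\tag{3.5}$$

Multiply (3.4) by $w_j$ and (3.5) by $w_i$, and sum. Since $\frac12(1-\bar\beta^2)\|v\|^2_{\bar L_i}\ge\alpha\|v_i\|^2$, we obtain (3.1). The bound (3.2) follows from (A1) and (A4). □

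**Lemma 3.2.** *For every pixel $o$,*

$$r_o(x^{k+1})\le\eta_k+C\sum_{l\in B(o,2)}\big(\|v_l^{k+1}\|+\|v_l^k\|\big).$$

*This holds for all $\beta_k\in[0,1]$, with $C$ depending only on $\Delta$ and $M$.*

*Proof.* In (3.3), write $a_o=a'+G^\top\omega_o^k$, where $a'\in\partial p_o(x_o^{k+1})$ and the rows of $G$ are subgradients of the components of $g_o$ at $x_o^{k+1}$. Then $r_o(x^{k+1})$ is at most the norm of $a'+G^\top\omega_o^{k+1}+\nabla_o(s+q)(x^{k+1})$. By (3.3), this vector equals

$$-b_o+G^\top(\omega_o^{k+1}-\omega_o^k)+\sum_{i\in B(o,1)}\big[\nabla q_i(x^{k+1})-\nabla q_i(\bar x^k)-\bar L_i(x^{k+1}-\bar x^k)\big]_o.$$

By (A2), $g_o$ is $M$-Lipschitz, so the second term has norm at most $M^3\|v_o^{k+1}\|$. The sum is bounded by (A1). □

Taking $w\equiv1$ in (3.1) gives $\alpha\sum_k\|v^k\|^2\le MN$. Together with Lemma 3.2, this proves the averaged bound mentioned in the introduction.

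**Corollary 3.1.** *If $\eta_k\equiv\eta\ge0$, then $\frac1{NT}\sum_{k=1}^T\sum_ir_i(x^k)^2\le2\eta^2+C/T$.*

To isolate one pixel we use nonconstant weights. We begin without friction.

**Theorem 3.1.** *On a local problem with bounded range, GIRL1E satisfies, for every pixel $o$ and every $T\ge1$,*

$$\frac1T\sum_{k=1}^Tr_o(x^k)^2\le C\operatorname{cap}_T(o).$$

*Proof.* We have $\|v_j^k\|\le M$. Hence $r_o(x^k)\le C$ for $k\ge1$, and $\|\xi_j^i\|\le C$ for $j\sim i$. We may therefore assume $\operatorname{cap}_T(o)\le1/16$. The minimizer $\chi$ in (2.1) then changes by at most $1/4$ along each edge, so $\chi\ge1/2$ on $B(o,2)$.

Take $w_i=\chi_i^2$. Since $|w_i-w_j|\le2\chi_j|\chi_i-\chi_j|+(\chi_i-\chi_j)^2$, Young's inequality bounds the right side of (3.1) by

$$\frac\alpha2\sum_j\chi_j^2\|v_j^{k+1}\|^2+C\sum_{\{i,j\}\in E}(\chi_i-\chi_j)^2.$$

Summing over $0\le k<T$ gives

$$\frac\alpha2\sum_{k=1}^T\sum_j\chi_j^2\|v_j^k\|^2\le M\sum_i\chi_i^2+CT\sum_{\{i,j\}\in E}(\chi_i-\chi_j)^2\le CT\operatorname{cap}_T(o).$$

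Lemma 3.2 completes the proof. □

**Remark 3.1.** The proof uses (A4) and the range bound only along the trajectory. It therefore covers the deblurring schemes (4.9) and (4.10) of [4], including their nondiagonal metric, with a constant that also depends on $\sup_{i,k}\|x_i^k\|$. In the notation of [4], take $x_i=(u_i,d_i)$ and

$$s_i=\tfrac\lambda2(Au-b)_i^2,\quad q_i=\tfrac\mu2\|(\nabla u)_i-d_i\|^2,\quad\|x\|^2_{\bar L_i}=2\mu\|(\nabla u)_i\|^2+2\delta u_i^2+2\mu\|d_i\|^2.$$

Without friction, the exchange in (3.1) is linear in the step, while the dissipation is quadratic. Slow motion can thus carry energy over long distances at little cost. Friction limits this transport to distances of order $1/\eta$.

**Theorem 3.2.** *There is $\theta>0$, depending only on $\Delta,M,\bar\beta$, such that the following holds for every local problem, every pixel $o$ and every $\eta\in(0,1]$. Put $\operatorname{vol}_o(\eta)=\sum_ie^{-\theta\eta\operatorname{dist}(i,o)}$.*

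*(i) If $\eta_k\ge\eta$ for all $k<T$, then*

$$\frac1T\sum_{k=1}^Tr_o(x^k)^2\le\frac2T\sum_{k=0}^{T-1}\eta_k^2+\frac{C\operatorname{vol}_o(\eta)}T.$$

*(ii) If $\eta_k\equiv\eta$, then*

$$\sum_{k\ge0}\|x_o^{k+1}-x_o^k\|\le\frac{C\operatorname{vol}_o(\eta)}\eta,\qquad\#\{k\ge1:r_o(x^k)>2\eta\}\le\frac{C\operatorname{vol}_o(\eta)}{\eta^2}.$$

*The whole sequence converges to a point $x^*$ with $\max_ir_i(x^*)\le\eta$.*

*Proof.* Let $\theta\le1/4$ and $w_i=e^{-\theta\eta\operatorname{dist}(i,o)}$. Then $|w_i-w_j|\le2\theta\eta w_j$ for $i\sim j$, and weights at distance at most two differ by a factor of at most two. By (3.2) and Young's inequality, the right side of (3.1) is at most

$$C'\theta\sum_jw_j\big(\eta\|v_j^{k+1}\|+\|v_j^{k+1}\|^2+\|v_j^k\|^2\big),$$

where $C'$ depends only on $\Delta$ and $M$. Choose $\theta$ with $C'\theta\le\alpha/4$. Sum (3.1) over $k<T$ and use $v^0=0$ to absorb these terms. We get

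$$\sum_{k=1}^T\sum_jw_j\big(\|v_j^k\|^2+\eta\|v_j^k\|\big)\le C\operatorname{vol}_o(\eta).\tag{3.6}$$

Since $w\ge1/2$ on $B(o,2)$, Lemma 3.2 yields

$$\sum_{k=1}^T\big(r_o(x^k)-\eta_{k-1}\big)_+^2\le C\operatorname{vol}_o(\eta).\tag{3.7}$$

This proves (i). For (ii), let $T\to\infty$ in (3.6) and (3.7). The assertion about $x^*$ follows from lower semicontinuity of the residuals. □

On a grid, $\operatorname{vol}_o(\eta)\le C\min\{N,\eta^{-d}\}$. Applying part (i) with $\eta=\varepsilon/2$, and then with $\eta=T^{-1/(d+2)}$, gives the following.

**Corollary 3.2.** *On a $d$-dimensional grid, Algorithm 1 with $\eta_k\equiv\varepsilon/2\le1$ achieves (1.2) in $O(\varepsilon^{-2}\min\{N,\varepsilon^{-d}\})$ iterations. With $\eta_k=(k+1)^{-1/(d+2)}$, it satisfies, for every $T$,*

$$\max_o\frac1T\sum_{k=1}^Tr_o(x^k)^2\le CT^{-2/(d+2)}.$$

The second schedule needs no target accuracy. It also retains the convergence theorem of [4].

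**Theorem 3.3.** *If $F$ is coercive and definable and $\eta_k=(k+1)^{-1/(d+2)}$, then $\{x^k\}$ has finite length and converges to a critical point of $F$.*

The proof is in the Appendix.

## 4. Lower bounds

### 4.1. GIRL1E with arbitrary extrapolation

We show that Theorem 3.1 is sharp at every pixel of every graph, even for the best iterate.

**Theorem 4.1.** *There are $M$ and $c>0$, depending only on $\Delta$, with the following property. For every pixel $o$ and integer $1\le T\le4^N$, there is a local problem with constant $M$ and bounded range on which GIRL1E satisfies*

$$r_o(x^k)^2\ge c\operatorname{cap}_T(o),\qquad0\le k\le T,$$

*for every choice of $\beta_k\in[0,1]$. In this problem, $h\circ g$ is the minimax concave penalty [16], $p$ is the indicator of a product of discs, $\nabla q$ is co-coercive with respect to $L=\frac78I\prec\bar L=I$, and $F$ is coercive and definable.*

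The instance models a pressurized network that drains through $o$. The amount of fluid that has crossed each pipe is stored as an angle, so all variables remain bounded. The outflow has size $\operatorname{cap}_T(o)$, and a chain of gears converts it into a rotation of speed $\sqrt{\operatorname{cap}_T(o)}$. The small constants $\lambda,\delta>0$ below will depend only on $\Delta$.

**The network.** Let $J$ be the least positive integer with $4^{-J}\le\operatorname{cap}_T(o)$. By (2.2),

$$J\le N,\qquad4^{-J}\ge\operatorname{cap}_T(o)/(4\Delta+4).\tag{4.1}$$

Orient the edges of the graph arbitrarily. Attach a directed path $o=a_0\to a_1\to\dots\to a_{J+1}$ of new nodes, with arcs $e_j=(a_{j-1},a_j)$. Call $a_{J+1}$ the *ground*. Put $\sigma_a=1$ for pixels and $\sigma_{a_j}=2^{-j}$. For an arc $e=(a,b)$, set $K_{ae}=-1$ and $K_{be}=\sigma_a/\sigma_b\in\{1,2\}$. All other entries of $K$ are zero.

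Each arc carries a variable $z_e\in\mathbb C\cong\mathbb R^2$ with argument $\phi_e$. The *pressure* is zero at the ground, and at any other node it is

$$P_a=\delta+\sigma_a^{-1}\sum_eK_{ae}\phi_e.$$

Fix nonnegative piecewise polynomial $C^2$ functions $\Psi$ and $\zeta$. We require $\Psi$ to be $2\pi$-periodic with $\Psi(t)=t^2/2$ on $[-1,1]$, and $\zeta$ to equal $1$ on $[1/2,2]$ and vanish outside $[1/4,3]$. For each node $a$ other than the ground, let

$$f_a(z)=\Psi(\sigma_aP_a)\prod_{e\text{ incident to }a}\zeta(|z_e|),\qquad f=\sum_af_a.$$

Since $K$ has integer entries, $f_a$ does not depend on the choice of arguments. It is definable in $\mathbb R_{\rm an}$, and its $C^2$ norm is bounded in terms of $\Delta$. If all $|z_e|\in(1/2,2)$ and all $|P_a|<1$, then $f$ depends locally only on the arguments, and

$$\partial f/\partial\phi_e=\sigma_a(P_b-P_a),\qquad e=(a,b).\tag{4.2}$$

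**The local problem.** Store the variable of each graph edge at one of its endpoints. Traverse depth-first a subtree with $\lfloor J/2\rfloor+1$ vertices rooted at $o$, pausing once if $J$ is odd. This gives pixels $i_1=o,i_2,\dots,i_{J+1}=o$. Consecutive ones are equal or adjacent, and none occurs more than $\Delta+2$ times. Store $z_{e_j}$ at $i_j$. Give each pixel one further complex variable that enters no $f_a$, so that no pixel is empty.

Assign each pixel node to itself, and the node $a_j$, $1\le j\le J$, to $i_j$. If $a$ is assigned to $i$, then $f_a$ is $i$-local.

In real coordinates, let $x=z+2\cdot\mathbf 1$. Let $p_i$ impose $|z_e|\le1$ on the variables stored at $i$, and let $s_i=0$. Let $g$ be the coordinatewise absolute value. Let $h$ be the sum over coordinates of the function equal to $4t-t^2/2$ for $t\le4$ and to $8$ for $t\ge4$. Finally, set

$$\|u\|^2_{\bar L_i}=\sum_{j\in B(i,1)}\frac{\|u_j\|^2}{|B(j,1)|},\qquad q_i=\frac{5\lambda}4\sum_{a\text{ assigned to }i}f_a+\frac38\|z\|^2_{\bar L_i}-2\langle\mathbf 1,z_i\rangle,$$

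where $z_i$ collects the variables stored at $i$.

We have $\bar L=I$. For small $\lambda$, we also have $\frac58\bar L_i\preceq\nabla^2q_i\preceq\frac78\bar L_i$. On the discs, the penalty of a coordinate $2+t$ is $6+2t-t^2/2$, so $F_i\ge0$. Start with all complex variables equal to $1$ and $\phi^{-1}=\phi^0=0$. Then (A1)–(A4) and the range bound hold with $M$ depending only on $\Delta$.

On the discs, $g(x)=x$ and $\omega^k=2\cdot\mathbf 1-z^k$. Thus GIRL1E reads

$$z^{k+1}=\Pi\Big(z^k+\tfrac14\bar z^k-\tfrac{5\lambda}4\nabla f(\bar z^k)\Big),\tag{4.3}$$

where $\Pi$ projects onto the discs and $\bar z^k$ is the extrapolated point. The extra variables remain equal to $1$.

**The dynamics.** Suppose that $z^k$ and $z^{k-1}$ have entries of modulus one. Put

$$\nu_e^k=\phi_e^k-\phi_e^{k-1},\qquad u_e=1+\beta_k\big(1-\exp(-\mathrm i\nu_e^k)\big).$$

Then $\bar z_e^k=z_e^ku_e$ and $\operatorname{Re}u_e\ge1$. Let $P^k$ and $\bar P^k$ be the pressures computed from $\phi_e^k$ and $\phi_e^k+\arg u_e$, respectively.

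For $e=(a,b)$, define $V_{ba}^k=-V_{ab}^k=\nu_e^k/\sigma_a$. For adjacent nodes, put $c_{ab}=4$ if $(a,b)=(a_j,a_{j-1})$ for some $j$, and $c_{ab}=1$ otherwise. At nodes other than the ground, define

$$c_a=\sum_bc_{ab}\le\Delta+5,\qquad S_a^k=\sum_bc_{ab}(V_{ab}^k)^2,\qquad R_a^k=\sum_bc_{ab}(\bar P_b^k-\bar P_a^k)^2.$$

The next lemma says that, up to quadratic errors, each step averages the pressures.

**Lemma 4.1.** *There are $\delta_0\in(0,1/2)$ and $C_0\ge1$, depending only on $\Delta$, such that the following holds for $\lambda\le1$. Suppose that $z^k,z^{k-1}$ have entries of modulus one, and that all entries of $V^k,P^k,\bar P^k$ are at most $\delta_0$ in absolute value. Then $z^{k+1}$ has entries of modulus one, and their arguments can be chosen so that*

$$S_a^{k+1}\le\tfrac14S_a^k+8\lambda^2R_a^k.\tag{4.4}$$

*Moreover, each of $P_a^{k+1},\bar P_a^{k+1}$ lies in $[-1/2,1/2]$ and, for some $t\in[1,2]$, differs by at most $C_0(S_a^k+\lambda^2R_a^k)$ from*

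$$\Big(1-\frac t5\Big)P_a^k+\Big(\frac t5-t\lambda c_a\Big)\bar P_a^k+t\lambda\sum_bc_{ab}\bar P_b^k.\tag{4.5}$$

*Proof.* Let $e=(a,b)$ and $\tau=\lambda\sigma_a(\bar P_a^k-\bar P_b^k)$. By (4.2), the $e$-entry of the point projected in (4.3) is

$$\frac54z_e^k\Big[1+\frac{\beta_k}5\big(1-\exp(-\mathrm i\nu_e^k)\big)+\frac{\mathrm i\tau u_e}{|u_e|^2}\Big].$$

For small $\delta_0$ its modulus exceeds one. Hence $|z_e^{k+1}|=1$, and we take $\nu_e^{k+1}$ to be the principal argument of the bracket. Taylor expansion, uniformly in $\beta_k\in[0,1]$, gives

$$\nu_e^{k+1}=\tfrac{\beta_k}5\nu_e^k+\tau+O\big((\nu_e^k)^2+\tau^2\big),\qquad\arg u_e=\beta_k\nu_e^k+O\big((\nu_e^k)^2\big).$$

Since $\sigma_a\le1$, for all adjacent nodes we obtain

$$V_{ab}^{k+1}=\tfrac{\beta_k}5V_{ab}^k+\lambda(\bar P_b^k-\bar P_a^k)+O\big((V_{ab}^k)^2+\lambda^2(\bar P_b^k-\bar P_a^k)^2\big).\tag{4.6}$$

For small $\delta_0$, this gives $|V_{ab}^{k+1}|\le\frac13|V_{ab}^k|+2\lambda|\bar P_b^k-\bar P_a^k|$, which implies (4.4).

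By the definition of the pressure, for $l\in\{k,k+1\}$,

$$P_a^l-P_a^{l-1}=\sum_bc_{ab}V_{ab}^l,\qquad\bar P_a^l-P_a^l=\beta_l(P_a^l-P_a^{l-1})+O(S_a^l).\tag{4.7}$$

Summing (4.6) with weights $c_{ab}$ and using (4.7), we find

$$P_a^{k+1}-P_a^k=\tfrac15(\bar P_a^k-P_a^k)+\lambda\sum_bc_{ab}(\bar P_b^k-\bar P_a^k)+O(S_a^k+\lambda^2R_a^k).$$

This proves the claim for $P_a^{k+1}$, with $t=1$. By (4.7) and (4.4), the claim for $\bar P_a^{k+1}$ follows with $t=1+\beta_{k+1}$. Both values are $O(\delta_0)$, so they lie in $[-1/2,1/2]$ when $\delta_0$ is small. □

Set $\kappa=4C_0$. Decrease $\lambda$ so that $\lambda\le1/(90\kappa)$ and $\lambda(\Delta+5)\le1/10$. Then (4.5) is a convex combination, as in comparison principles for overdamped chains [17].

The errors could still accumulate over exponentially many steps. We absorb them by a convex change of variable, in the spirit of the Cole–Hopf transformation. Let $\psi_\pm(t)=\pm t+t^2$ and

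$$W_a^{\pm,k}=\max\{\psi_\pm(P_a^k),\psi_\pm(\bar P_a^k)\}+\kappa S_a^k,$$

with $W^{\pm,k}=0$ at the ground.

**Lemma 4.2.** *Under the hypotheses of Lemma 4.1, fix a sign and suppose that $W_b^{\pm,k}\le U_b$ at every node. Then, at every node $a$ other than the ground,*

$$W_a^{\pm,k+1}\le U_a+2\lambda\Big[\sum_bc_{ab}(U_b-U_a)\Big]_+.$$

*Proof.* For a convex combination with weights $\mu_l$,

$$\psi_\pm\Big(\sum_l\mu_lt_l\Big)=\sum_l\mu_l\psi_\pm(t_l)-\sum_{l<l'}\mu_l\mu_{l'}(t_l-t_{l'})^2.$$

In (4.5), the weight of $\bar P_a^k$ is at least $1/10$, so the subtracted sum is at least $\lambda R_a^k/10$. The weights of $P_a^k$ and $\bar P_a^k$ total at least $4/5$, and $\psi_\pm\le U_a-\kappa S_a^k$ at both values. Also, $\psi_\pm$ is $2$-Lipschitz on $[-1/2,1/2]$. Lemma 4.1 therefore gives, for some $t\in[1,2]$,

$$\begin{aligned}W_a^{\pm,k+1}\le{}&U_a+t\lambda\sum_bc_{ab}(U_b-U_a)\\&+\Big(2C_0+\frac\kappa4-\frac{4\kappa}5\Big)S_a^k+\Big((2C_0+8\kappa)\lambda^2-\frac\lambda{10}\Big)R_a^k.\end{aligned}$$

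Both coefficients in the second line are negative. □

*Proof of Theorem 4.1.* Let $\chi$ minimize (2.1). Define $H_i=1-\chi_i/2$ on pixels, and extend $H$ along the attached path by

$$H_{a_{j-1}}-H_{a_j}=\frac{3\cdot4^{j-1}}{2(4^{J+1}-1)},\qquad1\le j\le J+1.$$

Then $H=0$ at the ground, and $3/8\le H\le1$ elsewhere. At every node other than the ground,

$$\sum_bc_{ab}(H_a-H_b)\le\frac1{2T}.\tag{4.8}$$

Indeed, the sum vanishes at $a_1,\dots,a_J$. By (2.2), it equals $\chi_i/(2T)$ at a pixel $i\ne o$. At $o$ it equals

$$\frac1{2T}-\frac12\operatorname{cap}_T(o)+(H_o-H_{a_1}),$$

and $H_o-H_{a_1}\le4^{-J}/2\le\operatorname{cap}_T(o)/2$.

Take $\delta=\delta_0^2/2$. We claim that, for $0\le k\le T$, the entries of $z^k$ have modulus one and

$$W_a^{+,k}\le2\delta,\qquad W_a^{-,k}\le-\frac\delta2H_a+\frac{\lambda\delta k}{2T}.\tag{4.9}$$

Both inequalities always hold at the ground. They hold elsewhere for $k=0$, since $P_a^0=\bar P_a^0=\delta$ and $S_a^0=0$.

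Suppose that they hold at some $k\le T$. Since $\lambda\le1/8$, the second gives $W_a^{-,k}\le-\delta/8$ away from the ground. Together with the first, this yields

$$\delta/8\le P_a^k,\ \bar P_a^k\le2\delta,\qquad S_a^k\le2\delta=\delta_0^2.\tag{4.10}$$

Thus Lemma 4.1 applies. Lemma 4.2 and (4.8) then give (4.9) at $k+1$, proving the claim.

Finally, the variable of $e_{J+1}$ is stored at $o$. On the discs, $F$ equals $\frac{5\lambda}4f-\frac18\|z\|^2$ plus a constant. The quadratic term and the normal cone contribute only radial components to the subdifferential. Taking the tangential component and using (4.2) and (4.10), we obtain

$$r_o(x^k)\ge\frac{5\lambda}4\,2^{-J}P_{a_J}^k\ge\frac{\lambda\delta}8\,2^{-J}.$$

The result follows from (4.1). □

**Corollary 4.1.** *On every graph there is a problem as in Theorem 4.1 such that, for any $\beta_k\in[0,1]$, some pixel travels a total distance of at least $c2^N$.*

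*Proof.* Take $T=4^N$. By (2.2), $r_o(x^k)\ge c2^{-N}$ for all $k\le4^N$. Sum Lemma 3.2 over these iterations. □

Theorems 3.1 and 4.1, together with (2.3), give the first row of Table 1.

### 4.2. Arbitrary first-order methods

A *first-order method* knows the graph, $x^0$, $p$, $g$, $h$ and $\bar L$. In each oracle call, it chooses a point and receives the values and gradients of all the $q_i$ there. It may use randomness and unlimited computation, and it may output any point.

**Theorem 4.2.** *There are a numerical constant $c>0$ and a constant $M$, depending only on $\Delta$, with the following property. Let $o$ be a pixel, let $R\ge0$ be an integer, and suppose that*

$$T+2<c(R+1)^2|B(o,R)|.$$

*For every first-order method making $T$ calls, there is a local problem with constant $M$ on which its output satisfies*

$$\max_i\mathbb E\,r_i(\hat x)^2\ge\frac1{32(R+1)^2}.$$

*Proof.* The idea is to let the energy of the whole ball activate a hard function at its center. Put $n=|B(o,R)|$, $D=n/16$ and $\epsilon=1/(R+1)$. Let $f$ be smooth with $1$-Lipschitz gradient and $f(0)-\inf f\le D$. Add a constant so that $f(0)=D$. Then $f\ge0$, and hence $\|\nabla f\|^2\le2f$.

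*The instance.* Fix a smooth $a:\mathbb R\to[0,1]$ with $a=0$ on $(-\infty,0]$, $a=1$ on $[1/2,\infty)$ and $|a'|\le4$. Fix a smooth $b$ with $b(t)=t$ for $t\le1$, $b$ constant on $[2,\infty)$ and $0\le b'\le1$. Define

$$\Lambda(u,y)=f(y)-\big(1-a(u/n)\big)\,D\,b\big(f(y)/D\big).$$

Since $0\le b(t)\le\min\{t,2\}$ for $t\ge0$,

$$\Lambda\ge0,\qquad\Lambda(0,0)=0,\qquad|\partial_u\Lambda|\le\tfrac12,\qquad\nabla_y\Lambda=\nabla f\ \text{ if }u\ge n/2.\tag{4.11}$$

The blocks of the Hessian of $\Lambda$ are

$$\frac{a''Db}{n^2},\qquad\frac{a'b'\nabla f}n,\qquad\big(1-(1-a)b'\big)\nabla^2f-(1-a)b''\frac{\nabla f\nabla f^\top}D.$$

Wherever $b'$ or $b''$ is nonzero, $\|\nabla f\|^2\le4D$. Thus $\|\nabla^2\Lambda\|\le C_1$ for a numerical constant $C_1$.

Choose a breadth-first spanning tree of $B(o,R)$ rooted at $o$. Give each of its pixels a scalar variable $u_i$, and let $p_i$ impose $u_i\ge0$. The root also carries $y$, so $x_o=(u_o,y)$. Let $\rho$ be the convex function with $\rho(0)=0$ and $\rho'(t)=\min\{t_+,1\}$. Set

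$$t_i=2-u_i+\sum_{j\text{ child of }i}u_j,\qquad q_i=\rho(t_i)\ \ (i\ne o),\qquad q_o=\rho(t_o)+\Lambda(x_o)+\tfrac{C_1}2\|x_o\|^2.$$

Take $g_o(x_o)=(x_o,-x_o)$ and $h_o(t)=-\frac{C_1}2\sum_l\min\{t_l,0\}^2$. Then $h_o(g_o(x_o))=-\frac{C_1}2\|x_o\|^2$. All other terms vanish, and each pixel outside the ball carries an unused scalar. Let $x^0=0$, and let $\bar L_i$ be a sufficiently large multiple of the identity on $B(i,1)$. Assumptions (A1)–(A4) hold with $M$ depending only on $\Delta$.

*A residual inequality.* Define a probability measure $\mu$ on pixels as follows. With probability $1/2$, choose $o$. Otherwise choose a uniform pixel of the ball, and then a uniform pixel on its tree path to $o$, endpoints included. We claim that

$$\|\nabla f(y)\|>\epsilon\quad\Longrightarrow\quad\sum_i\mu_ir_i(x)^2\ge\epsilon^2/16.\tag{4.12}$$

We may assume $x\in\operatorname{dom}p$, since otherwise the sum is infinite. If $u_o\ge n/2$, then $r_o(x)>\epsilon$ by (4.11), and (4.12) holds.

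Suppose that $u_o<n/2$. Let $A$ be the set of pixels whose entire tree path to $o$ satisfies $t_l<1$. If $A$ is nonempty, it is a subtree containing $o$. Since every $u_j\ge0$,

$$|A|>\sum_{i\in A}t_i\ge2|A|-u_o.$$

In either case, $|A|<n/2$.

The path of each remaining pixel contains some $j$ with $\rho'(t_j)=1$. The normal cone of $[0,\infty)$ lies in $(-\infty,0]$. Considering the $u_l$-components of the subdifferential, we get

$$r_l\ge\rho'(t_l)-\rho'(t_{\operatorname{parent}(l)})\quad(l\ne o),\qquad r_o\ge\rho'(t_o)-\tfrac12.$$

Summing from $j$ to $o$ shows that the residuals on this path total at least $1/2$. The path has at most $R+1$ pixels, so their mean square is at least $\epsilon^2/4$. This holds for more than half of the paths, which proves (4.12).

*The reduction.* One oracle call for the instance can be simulated with one query to $f$. Add a query at $0$ for the normalization, and one at the $y$-component $\hat y$ of the output. The method becomes an algorithm making $T+2$ queries to $f$. With $c=c_0/16$, Theorem 2.1 provides $f$ such that $\|\nabla f(\hat y)\|>\epsilon$ with probability at least $1/2$. Taking expectations in (4.12) gives $\sum_i\mu_i\mathbb E\,r_i(\hat x)^2\ge\epsilon^2/32$. □

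**Corollary 4.2.** *Fix $d$ and a sufficiently large $M$. For all sufficiently small $\varepsilon$, the optimal worst-case number of oracle calls needed to achieve (1.2) for local problems on a $d$-dimensional grid is*

$$\Theta\big(\varepsilon^{-2}\min\{N,\varepsilon^{-d}\}\big).$$

*Proof.* Corollary 3.2 gives the upper bound. For the lower bound, apply Theorem 4.2 with $R+1=\lfloor1/(6\varepsilon)\rfloor$, and use $|B(o,R)|\ge c_d\min\{N,R^d\}$. □

## 5. Conclusions

The worst-case pixelwise rate of GIRL1E is the capacity of the pixel. It tends to zero uniformly in the image size in dimensions one and two, but only logarithmically in dimension two. In higher dimensions no size-independent rate exists, whatever the extrapolation rule. Dry friction gives size-independent path lengths and the optimal complexity $\varepsilon^{-d-2}$ in every dimension.

These are worst-case results for the class (1.1), and two questions remain open. We have not shown that the particular log-penalized total variation models of [4] attain the bound of Theorem 4.1. Also, Theorem 4.2 uses unbounded variables and one pixel of high dimension, so the optimal complexity for bounded intensities and a fixed number of channels may be smaller.

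## Appendix: Proof of Theorem 3.3

*Proof.* We adapt the KL argument of [3–5]. Constants may now depend on the problem. Put

$$\Phi(x,y)=F(x)+\tfrac{\bar\beta^2}2\|x-y\|^2_{\bar L},\qquad\Phi_k=\Phi(x^k,x^{k-1}),\qquad\ell_k=\|v^k\|.$$

Lemma 3.1 with $w\equiv1$ and Lemma 3.2 give, for $k\ge1$,

$$\Phi_k-\Phi_{k+1}\ge\alpha\ell_{k+1}(\ell_{k+1}+\eta_k),\qquad\operatorname{dist}\big(0,\partial\Phi(x^k,x^{k-1})\big)\le C(\eta_k+\ell_k+\ell_{k-1}),\tag{A.1}$$

where we used $\eta_{k-1}\le2\eta_k$. Hence $\Phi_k$ decreases to a limit $\Phi_*$, and the iterates are bounded by coercivity. If $\Phi_k=\Phi_*$ for some $k$, the sequence is eventually constant.

Otherwise, apply (2.4) with $t=\Phi_*$. For large $k$, put $D_k=\varphi(\Phi_k-\Phi_*)-\varphi(\Phi_{k+1}-\Phi_*)$. Concavity of $\varphi$ and (A.1) give

$$\ell_{k+1}(\ell_{k+1}+\eta_k)\le CD_k(\eta_k+\ell_k+\ell_{k-1}).$$

If $\ell_{k+1}\ge(\ell_k+\ell_{k-1})/4$, this implies $\ell_{k+1}\le4CD_k$. In all cases, therefore,

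$$\ell_{k+1}\le\tfrac14(\ell_k+\ell_{k-1})+4CD_k.$$

The $D_k$ telescope, so $\sum_k\ell_k<\infty$.

In both cases $x^k$ converges to some $x^*$. By Lemma 3.2, $r_i(x^k)\to0$ for every $i$. Lower semicontinuity gives $r_i(x^*)=0$ for every $i$, that is, $0\in\partial F(x^*)$. □
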